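# Reaching a Target in an Unknown Game: Minimax Rates for Blackwell Approachability in Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Blackwell approachability in episodic Markov games with unknown dynamics. A learner faces an arbitrary opponent and wants the average of its $d$-dimensional returns to be close to a convex target set. With $S$ states, $A$ and $B$ actions for the two players, horizon $H$ and $K$ episodes, the best previous rate is $\widetilde O(\sqrt{\min\{d,S\}H^4SAB/K})$. We give a polynomial-time algorithm with rate $\widetilde O(\sqrt{H^3SAB/K})$ for all $K\ge H^3SAB$, with no dependence on $d$. We also prove a lower bound $\Omega(\sqrt{H^3SAB/K})$ for large $K$. It holds with two objectives, known payoffs, and an opponent that ignores the play. This determines the minimax rate up to logarithmic factors for every $d\ge2$. The upper bound follows from a nearly optimal regret bound for zero-sum Markov games whose scalarization is chosen adversarially in each episode.

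## 1 Introduction

Many control tasks are specified by a region of acceptable outcomes. A data-center scheduler, for instance, must keep latency, energy use and fairness within agreed limits, whatever the other tenants do. *Approachability* (Blackwell, 1956) formalizes such tasks: payoffs are vectors, and a player tries to drive their average into a convex set against every opponent. In a known game, the distance to an approachable set decreases as $K^{-1/2}$, regardless of the number of objectives.

When the game has states and unknown dynamics, the player must also explore. Yu et al. (2021) gave the first polynomial guarantees for this problem. For payoffs in the Euclidean unit ball, their rate is $\widetilde O(\sqrt{\min\{d,S\}H^4SAB/K})$, where $\widetilde O$ hides logarithmic factors. The lower bound inherited from single-agent reinforcement learning (RL) is $\Omega(\sqrt{H^3SA/K})$. The gap raises two questions:

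(i) Are the factor $\min\{d,S\}$ and the extra factor $H$ necessary?

(ii) Must the learner pay for every pair of actions? With one objective, some algorithms do not even observe the opponent's actions (Tian et al., 2021; Liu et al., 2026).

We answer both by working in two settings.

**Setting (i): Games with Announced Directions.** Before each episode, an adversary announces a direction that scalarizes the payoffs. The learner then plays against an arbitrary opponent. Its return is compared with the value of the zero-sum game for that direction.

**Contribution (i).** We obtain regret $\widetilde O(\sqrt{H^3SABK}+H^3SAB)$ in every dimension. The main tool is an inequality that limits how much a data-dependent direction can overfit, summed over all transition estimates.

**Setting (ii): Approachability.** The learner is given only the target set. Its error is the distance from its average return to that set.

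**Contribution (ii).** We show that $\widetilde O(H^3SAB/\epsilon^2)$ episodes suffice for any accuracy $\epsilon\le1$, which improves the previous bound by a factor $\min\{d,S\}\cdot H$. We prove a matching lower bound for small $\epsilon$, already for $d=2$. Thus the answer to question (i) is no, and the answer to question (ii) is yes.

**Paper Layout.** Section 2 fixes notation. Sections 3 and 4 treat the two settings. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in Appendices A–C.

## 2 Preliminaries

A game has $S$ states, $A$ learner actions, $B$ opponent actions, horizon $H$ and a fixed initial state $s_1$. We call a tuple $x=(h,s,a,b)$ a *row*. Let $\mathcal X$ be the set of rows, $\mathcal X_h$ the rows of step $h$, and $X:=|\mathcal X|=HSAB$.

At each step the players act simultaneously. A visit to row $x$ produces a next state with law $P_x$. Independently, it produces a random payoff in the Euclidean unit ball of $\mathbb R^d$ with mean $r(x)$. The learner observes states, both players' actions and payoffs, and knows neither $P$ nor $r$. The opponent may know the game, the learner's algorithm and the whole past. We write $R_k$ for the sum of the payoffs in episode $k$. The number of episodes $K$ is given.

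For a distribution $q$ and a function $g$ on states, $qg$ and $\operatorname{Var}_q(g)$ denote the mean and variance. For an $A\times B$ matrix $Q$, let
$$\operatorname{val}Q:=\min_{\mu}\max_b\sum_a\mu(a)Q(a,b),$$
where $\mu$ ranges over distributions on the learner's actions. A scalar payoff $\rho:\mathcal X\to[-1,1]$ defines a zero-sum game in which the learner minimizes. Its values satisfy $V^*_{H+1}=0$ and
$$Q^*_h(x;\rho)=\rho(x)+P_xV^*_{h+1}(\cdot\,;\rho),\qquad V^*_h(s;\rho)=\operatorname{val}Q^*_h((h,s,\cdot,\cdot);\rho).$$
For $\|\theta\|\le1$, let $v^*(\theta):=V_1^*(s_1;\langle\theta,r(\cdot)\rangle)$.

## 3 Games with Announced Directions

**Problem Setups.** At the start of episode $k$, the learner receives a vector $\theta_k$ with $\|\theta_k\|\le1$. It may depend on the game and on all earlier episodes. The regret is
$$\operatorname{Reg}(K):=\sum_{k=1}^K\big(\langle\theta_k,R_k\rangle-v^*(\theta_k)\big).$$

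**Connections to Online Multi-Objective RL.** For $B=1$, this is the adversarial-preference problem of Wu et al. (2021), with Euclidean normalization. They secure optimism by concentrating the optimal value functions over a net of preferences, which costs a factor $\min\{d,S\}$. An opponent adds a second source of adaptivity. By choosing which actions to leave unexplored, it can correlate the learner's value estimates with the sampling noise.

### 3.1 A Sample-Efficient Online Algorithm

Fix $\delta\in(0,1)$ and set
$$\iota:=10\log\frac{4XK}{\delta},\qquad \lambda:=\min\Big\{\frac1{8H^2},\ \frac{\iota}{H}\sqrt{\frac XK}\Big\},\qquad \beta:=\frac{400\iota}{\lambda}.$$
Let $\hat r^n_x$ and $\hat P^n_x$ be the empirical payoff and transition law from the first $n$ visits to $x$, with $\hat r_x^0:=0$.

> **Algorithm 1.** In episode $k=1,\dots,K$:
>
> 1. For each row $x$, let $N_x$ be the largest power of two not exceeding the number of earlier visits to $x$. Set $N_x=0$ if there are none.
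> 2. Receive $\theta_k$ and set $\rho(x)=\langle\theta_k,\hat r_x^{N_x}\rangle$.
> 3. Set $V_{H+1}=0$. For $h=H,\dots,1$, compute
> $$Q_h(x)=\max\Big\{-H,\ \rho(x)+\hat P_x^{N_x}V_{h+1}-\frac{\beta}{N_x}\Big\},\qquad V_h(s)=\operatorname{val}Q_h(h,s,\cdot,\cdot),\tag{1}$$
> with $Q_h(x)=-H$ when $N_x=0$.
> 4. At step $h$ in state $s$, draw an action from a distribution attaining $V_h(s)$.

Each episode requires solving $HS$ matrix games. The bonus is proportional to $1/N_x$ and uses no variance estimate, as in Lee and Oh (2025).

### 3.2 Theoretical Analysis

**Theorem 1 (Regret bound).** *There is an absolute constant $C$ such that, for every game, every opponent and every rule for choosing the directions, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\operatorname{Reg}(K)\le C\big(\iota^3\sqrt{H^3SABK}+\iota^4H^3SAB\big).$$

**Proof Sketch of Theorem 1.** For a fixed value function $V$, the squared estimation error at a row with $n$ samples is about $\operatorname{Var}(V)/n$. A data-dependent direction may raise it to $(\operatorname{Var}(V)+H+e_x)/n$. Bounding each $e_x$ separately by $\widetilde O(H^2)$ would lead to $H^4$. We show that the *sum* of $e_x$ over all rows is $\widetilde O(H^2)$, the same order as the total variance of one episode.

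To handle the opponent, we count the possible histories of the vector $(N_x)$, following Zhang et al. (2024). A selection argument then separates the two kinds of adaptivity. The opponent's influence is absorbed by row-dependent confidence levels with polylogarithmic average, and the direction's influence stays within the budget above. Finally, a concave transformation of the values cancels the variance terms against any opponent. Appendix A gives the proof.

## 4 Approachability

**Problem Setups.** Let $\mathcal C\subseteq\mathbb R^d$ be closed and convex, and suppose it contains a point $c_0$ with $\|c_0\|\le H$. (Otherwise no return can lie in $\mathcal C$.) Write $\psi_{\mathcal C}(\theta):=\sup_{c\in\mathcal C}\langle\theta,c\rangle$ and $\bar R_k:=\frac1k\sum_{i\le k}R_i$. The learner wants $\operatorname{dist}(\bar R_K,\mathcal C)$ to be small. Its benchmark is
$$\Delta:=\max_{\|\theta\|\le1}\big(v^*(\theta)-\psi_{\mathcal C}(\theta)\big)\ \ge 0.$$
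Blackwell's condition for $\mathcal C$ to be *approachable* is $\Delta=0$.

**Connections to the Best-Response Benchmark.** Let $\mathbf V^{\mu,\nu}$ be the expected return of Markov policies $\mu,\nu$. For fixed $\nu$, the attainable returns form a compact convex set. The minimax theorem therefore gives $\Delta=\max_\nu\min_\mu\operatorname{dist}(\mathbf V^{\mu,\nu},\mathcal C)$. This is the distance that a player who knew both the game and the opponent's policy could guarantee.

### 4.1 A Sample-Efficient Approachability Algorithm

We choose directions by a smoothed form of Blackwell's projection rule. This is the standard reduction to online learning (Abernethy et al., 2011; Shimkin, 2016).

> **Algorithm 2.** Set $G=4H\sqrt K$ and $u_0=0$. In episode $k=1,\dots,K$:
>
> 1. Run one episode of Algorithm 1 with $\theta_k=u_{k-1}/\max\{G,\|u_{k-1}\|\}$.
> 2. Let $c_k$ be the projection of $\bar R_k$ onto $\mathcal C$, and set $u_k=k(\bar R_k-c_k)$.

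Given a projection oracle for $\mathcal C$, the algorithm runs in polynomial time.

### 4.2 Theoretical Analysis

**Theorem 2 (Upper bound).** *There is an absolute constant $C$ such that, for every $d$, every game, every target set and every opponent, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\operatorname{dist}(\bar R_K,\mathcal C)\le\Delta+C\Big(\iota^3\sqrt{\frac{H^3SAB}{K}}+\iota^4\frac{H^3SAB}{K}\Big).$$

**Theorem 3 (Lower bound).** *Let $H\ge4$, $S\ge3$, $A,B\ge2$ and $K\ge H^3SAB^5$. Let $d=2$ and $\mathcal C=(-\infty,0]^2$. For every learner, there is a game with $\Delta=0$ and an opponent such that*
$$\mathbb E\operatorname{dist}(\bar R_K,\mathcal C)\ge10^{-4}\sqrt{H^3SAB/K}.$$
*The payoffs are deterministic and known to the learner, and the opponent draws all its actions before play begins. Likewise, every learner in the setting of Section 3 can be forced to have $\mathbb E\operatorname{Reg}(K)\ge10^{-4}\sqrt{H^3SABK}$.*

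**Remark 1.** The distance never exceeds $2H$, so Theorem 2 with $\delta=1/K$ also bounds its expectation. Theorem 3 extends to $d>2$ by padding with zeros. Hence, in the range of Theorem 3, the minimax rate is $\widetilde\Theta(\sqrt{H^3SAB/K})$ for every $d\ge2$.

**Proof Sketch of Theorem 3.** Each opponent action hides its own bandit problem, and the opponent uses these actions in consecutive phases. Two requirements conflict. The target must be approachable even if the opponent mixes its actions. Yet switching actions between phases must not give the learner slack that pays for its mistakes.

We index directions by a number $\tau\in[-1,1]$, which we call a price, and assign a price $\tau_b$ to each opponent action. In direction $\tau$, action $b$ costs the opponent $(\tau-\tau_b)^2$. This makes the target approachable. Such a penalty is not linear in the direction, so we realize it with an auxiliary $2\times2$ game. The opponent then moves the price along a martingale that visits every $\tau_b\ge0$ with probability at least $1/2$. In expectation, changes of price leave the accumulated violation unchanged, so the mistakes from all phases add up. Appendix C gives the proof.

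**Application to Opponents with Many Actions.** Theorem 3 rules out any $K^{-1/2}$ rate that is independent of $B$.

**Corollary 4.** *Let $H\ge4$, $S\ge3$, $A\ge2$, $K\ge32H^3SA$ and $B\ge(K/(H^3SA))^{1/5}$. For $d=2$, every learner has expected distance $\Omega\big((H^3SA/K)^{2/5}\big)$ on some instance with an approachable target.*

*Proof.* Apply Theorem 3 with $\lfloor(K/(H^3SA))^{1/5}\rfloor\ge2$ opponent actions, and add copies of one action. ∎

## 5 Related Works

**Approachability with Unknown Dynamics.** Mannor and Shimkin (2004) gave asymptotic guarantees. The closest work is Yu et al. (2021), who combine a rule for choosing directions with optimistic value iteration. We keep that architecture and change the planner and its analysis. Miryoosefi and Jin (2022) reduce approachability to reward-free exploration. Their tabular bounds also contain $\min\{d,S\}$, and for games they need a separate exploration phase.

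**Multi-Objective RL.** Our proof of near-optimism uses the idea of Wu et al. (2021) that only the optimal value functions need to concentrate uniformly over preferences. Wang (2026) obtains logarithmic dependence on the number of objectives for discounted MDPs with a simulator. That work chains over sup-norm covers of the rewards, as we do, and bounds the variance of value increments along a single controller's optimal policy. Lemma 3 below needs no such variance bound, which lets us treat two opposing players. The $\min\{d,S\}$ lower bounds stated by Wu et al. concern a different normalization; see also the discussion in Wang (2026).

**Single-Objective RL.** Counting visitation profiles is due to Zhang et al. (2024). Bonuses of order $1/N$ and approximate optimism are due to Lee and Oh (2025). Our hard instance uses the waiting device of Domingues et al. (2021) and the bandit argument of Auer et al. (2002).

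**Markov Games.** For scalar payoffs and unobserved opponent actions, Tian et al. (2021) prove regret of order $K^{2/3}$, and Liu et al. (2026) obtain order $\sqrt K$. Lower bounds proportional to $AB$ are known when the reward is revealed after exploration (Zhang et al., 2020; Liu et al., 2021). In Theorem 3, the payoffs and the target are known from the start.

## 6 Conclusion

Approaching a convex set in an unknown Markov game takes $\widetilde\Theta(H^3SAB/\epsilon^2)$ episodes for small $\epsilon$. Two objectives already force the product $AB$, and further objectives cost nothing in this rate. Our lower bound matches only for $K\ge H^3SAB^5$. The exact rate when the opponent has many actions relative to $K$ remains open.

## A Proof of Theorem 1

**Notations.** Let $\ell:=\lfloor\log_2K\rfloor+1$ and $\mathcal N:=\{1,2,4,\dots,2^{\ell-1}\}$. Let $J:=\lceil\log_2(2HK)\rceil$ and $\alpha_j:=H2^{-j}$. The definition of $\iota$ gives
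$$\iota\ge\max\{13,\ J,\ \ell+1,\ \log(28\ell X),\ 2\log(4eJ/\delta)\}.$$

For each row, draw in advance a *tape* of $K$ independent next states and a tape of $K$ independent payoffs. The $n$-th visit reads the $n$-th entries. This does not change the law of the play, and it defines $\hat P_x^n$ and $\hat r_x^n$ for all $n\in\mathcal N$. Write
$$v_{x,n}(g):=\min\{\operatorname{Var}_{P_x}(g),\operatorname{Var}_{\hat P_x^n}(g)\}.$$

We use three inequalities for a fixed function $g$ and $z>0$:

- If $|g|\le H$, then $|(\hat P_x^n-P_x)g|\le\sqrt{2\operatorname{Var}_{P_x}(g)z/n}+6Hz/n$, except with probability $2e^{-z}$ (Bernstein).
- The same bound holds with $\operatorname{Var}_{\hat P^n_x}(g)$, except with probability $3e^{-z}$ (Audibert et al., 2009, Theorem 1).
- If $|g|\le\alpha$, then $|(\hat P_x^n-P_x)g|\le\alpha\sqrt{2z/n}$, except with probability $2e^{-z}$ (Hoeffding).

### A.1 Good Events and Useful Lemmas

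We have $\mathbb E\|\hat r_x^n-r(x)\|\le n^{-1/2}$. McDiarmid's inequality and a union bound show that, with probability at least $1-\delta/4$, for all $x$ and $n\in\mathcal N$,
$$\|\hat r^n_x-r(x)\|\le\frac{1+\sqrt{2\log(4X\ell/\delta)}}{\sqrt n}\le\sqrt{\frac\iota n}\le\lambda+\frac{\iota}{4\lambda n}.\tag{2}$$

The next lemma is a standard mistake-bound cover (cf. Zhang, 2002).

**Lemma 1 (Covers).** *Given vectors $\tilde r(x)$ in the unit ball and an integer $j\ge0$, there is a set $\mathcal R_j\subset[-1,1]^{\mathcal X}$ with $\log|\mathcal R_j|\le4^j\log(2X+1)$ such that, for every $\|\theta\|\le1$, the function $\langle\theta,\tilde r(\cdot)\rangle$ is within $2^{-j}$ of $\mathcal R_j$ in sup norm.*

*Proof.* Let $\eta=2^{-j}$ and start from $\theta'=0$. While some row has $|\langle\theta-\theta',\tilde r(x)\rangle|>\eta$, add $\pm\eta\tilde r(x)$ to $\theta'$, with the sign of this inner product. Each step lowers $\|\theta-\theta'\|^2$ by more than $\eta^2$, so there are at most $4^j$ steps. Hence at most $(2X+1)^{4^j}$ final vectors are possible. Take their functions $\langle\theta',\tilde r(\cdot)\rangle$, clipped to $[-1,1]$. ∎

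**Models and tests.** Through Lemma 2 we condition on the payoff tapes, which are independent of the transition tapes. A *profile* is a vector $N\in(\{0\}\cup\mathcal N)^{\mathcal X}$. A *model* $m$ consists of payoff vectors $r^m(x)$ and value functions $W^m_h(\cdot\,;\rho)$, defined for all $\rho\in[-1,1]^{\mathcal X}$. We use two kinds:

- The true model $\star$ has $r^\star=r$ and $W_h^\star=V_h^*$.
- A profile $N$ has $r^N(x)=\hat r_x^{N_x}$, and $W^N_h(\cdot\,;\rho)$ is the function $V_h$ computed by (1).

In both cases $|W^m_h|\le H$, and $W^m_{h+1}(\cdot\,;\rho)$ depends only on the transition tapes of steps after $h$. Since $\operatorname{val}$ is nonexpansive in sup norm, backward induction gives
$$\|W^m_h(\cdot\,;\rho)-W^m_h(\cdot\,;\rho')\|_\infty\le H\|\rho-\rho'\|_\infty.\tag{3}$$

Let $\mathcal R_j^m$ be the cover from Lemma 1 for the vectors $r^m$. For a set $\mathcal M$ of models and $0\le j<J$, define the *tests of scale $j$* by
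$$\Omega_j(\mathcal M):=\{(m,\rho,\rho'):\ m\in\mathcal M,\ \rho\in\mathcal R_j^m,\ \rho'\in\mathcal R_{j+1}^m,\ \|\rho-\rho'\|_\infty\le2^{1-j}\}.$$
If $|\mathcal M|\le X\ell+1$, then
$$\log|\Omega_j(\mathcal M)|\le\log(X\ell+1)+5\cdot4^j\log(2X+1)\le4^j\iota.\tag{4}$$

Take a test $\omega=(m,\rho,\rho')$ of scale $j$ and a row $x\in\mathcal X_h$. Put $g=W^m_{h+1}(\cdot\,;\rho)$ and $g'=W^m_{h+1}(\cdot\,;\rho')$. The *score* $Z_x(\omega)$ is the least $z\ge0$ such that, for all $n\in\mathcal N$,
$$|(\hat P_x^n-P_x)g|\le\sqrt{\frac{2v_{x,n}(g)z}{n}}+\frac{6Hz}n,\qquad|(\hat P_x^n-P_x)(g'-g)|\le2\alpha_j\sqrt{\frac{2z}n}.\tag{5}$$
Given the tapes of steps after $h$, the functions $g,g'$ are fixed, and scores at different rows of $\mathcal X_h$ are independent. By (3) and the three inequalities above,
$$\Pr\big(Z_x(\omega)>z\mid\text{tapes of steps after }h\big)\le7\ell e^{-z}.\tag{6}$$

We say that numbers $L_x\ge\iota$ *control* $\mathcal M$ if
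$$\sum_{x\in\mathcal X}\big(Z_x(\omega)-L_x\big)_+\le4^{j+1}\iota\qquad\text{for all }0\le j<J\text{ and }\omega\in\Omega_j(\mathcal M).\tag{7}$$

A *chain* is a sequence of profiles that starts at zero and raises one coordinate by one level at a time until all coordinates are maximal. Each chain has $X\ell+1$ profiles, and there are at most $X^{X\ell}$ chains. The profiles used in any run are coordinatewise nondecreasing, so they all lie in one chain.

**Lemma 2 (Separating the two kinds of adaptivity).** *With probability at least $1-\delta/2$, both of the following hold:*

*(a) The numbers $L_x=\iota$ control $\{\star\}$.*

*(b) Every chain is controlled by some numbers $L_x$ with $\sum_xL_x\le13X\iota^3$.*

*Proof.* To bound exponential moments of sums over rows, we integrate out the tapes of step $1$, then those of step $2$, and so on, applying (6) each time.

(a) By (6), the conditional expectation of $\exp((Z_x(\omega)-\iota)_+/2)$ is at most $1+7\ell e^{-\iota}\le1+1/X$. Hence
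$$\mathbb E\exp\Big(\tfrac12\sum_x(Z_x(\omega)-\iota)_+\Big)\le e.$$
By Markov's inequality, (4) and a union bound, except with probability $\delta/4$, every test of every scale $j$ satisfies
$$\sum_x(Z_x(\omega)-\iota)_+\le2\cdot4^j\iota+2\log(4eJ/\delta)\le4^{j+1}\iota.$$

(b) Fix a chain $\Gamma$ and a scale $j$. For $T\subseteq\Omega_j(\Gamma)$, let
$$F(T):=\sum_x\max_{\omega\in T}Z_x(\omega),$$
where an empty maximum is zero. A nonnegative variable with tail at most $ce^{-z}$, where $c\ge1$, satisfies $\mathbb Ee^{Z/2}\le2\sqrt c$. Thus $\mathbb Ee^{F(T)/2}\le(28\ell t)^{X/2}$ when $|T|=t\ge1$.

Take a union bound over chains, scales, sizes $t$ and sets $T$, giving size $t$ the weight $e^{-t}$. Except with probability $\delta/4$, all of them satisfy
$$F(T)\le X\log(28\ell t)+2\big(X\ell\log X+t4^j\iota+t+\log(4J/\delta)\big).$$
Since $X\log t\le X\log X+t$, this implies
$$F(T)\le3\cdot4^j\iota\,|T|+3X\iota^2.\tag{8}$$

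On this event, choose $T_j\subseteq\Omega_j(\Gamma)$ to maximize $F(T)-4^{j+1}\iota|T|$. Comparison with the empty set gives $4^{j+1}\iota|T_j|\le F(T_j)$. Then (8) gives $F(T_j)\le\frac34F(T_j)+3X\iota^2$, so $F(T_j)\le12X\iota^2$.

Let $L_{x,j}:=\max_{\omega\in T_j}Z_x(\omega)$. For any $\omega\in\Omega_j(\Gamma)$, comparison with $T_j\cup\{\omega\}$ gives
$$\sum_x(Z_x(\omega)-L_{x,j})_+=F(T_j\cup\{\omega\})-F(T_j)\le4^{j+1}\iota.$$
Therefore $L_x:=\iota+\sum_{j<J}L_{x,j}$ controls $\Gamma$, and $\sum_xL_x\le X\iota+12JX\iota^2\le13X\iota^3$. ∎

**Lemma 3 (One overfitting budget for all rows).** *Suppose $(L_x)$ controls $\mathcal M$. Let $m\in\mathcal M$ and $\|\theta\|\le1$, and write $W_h=W_h^m(\cdot\,;\langle\theta,r^m\rangle)$. There are numbers $e_x\ge0$ with $\sum_xe_x\le4H^2\iota^2$ such that, for all $h$, $x\in\mathcal X_h$ and $n\in\mathcal N$,*
$$|(\hat P_x^n-P_x)W_{h+1}|\le\lambda\big(v_{x,n}(W_{h+1})+H+e_x\big)+\frac{160L_x}{\lambda n}.$$

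*Proof.* For $0\le j\le J$, choose $\rho_j\in\mathcal R^m_j$ within $2^{-j}$ of $\langle\theta,r^m\rangle$. For $j<J$, the triple $\omega_j=(m,\rho_j,\rho_{j+1})$ is a test of scale $j$. Define
$$y_{x,j}:=(Z_x(\omega_j)-L_x)_+,\qquad e_x:=\sum_{j<J}\alpha_j^2y_{x,j}.$$
By (7), $\sum_xe_x\le4JH^2\iota\le4H^2\iota^2$.

Fix $x\in\mathcal X_h$ and $n$. Put $g=W_{h+1}$ and $g_j=W^m_{h+1}(\cdot\,;\rho_j)$, so that $\|g-g_j\|_\infty\le\alpha_j$ by (3). Let $w:=\max\{v_{x,n}(g),H\}\le H^2$, and let $i$ be the largest index with $\alpha_i^2\ge w$. Then
$$i<J,\qquad\alpha_i\le2\sqrt w,\qquad4^i\le H.$$
Standard deviations are $1$-Lipschitz in sup norm, so $v_{x,n}(g_i)\le4\alpha_i^2$.

Decompose $g=g_i+\sum_{j=i}^{J-1}(g_{j+1}-g_j)+(g-g_J)$. By (5), the bound $Z_x(\omega_j)\le L_x+y_{x,j}$, and $2\alpha_J\le1/n$,
$$|(\hat P^n_x-P_x)g|\le6\sum_{j=i}^{J-1}\alpha_j\sqrt{\frac{L_x+y_{x,j}}n}+\frac{6H(L_x+y_{x,i})+1}{n}.$$
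We have $\sum_{j\ge i}\alpha_j\le4\sqrt w$. Cauchy–Schwarz gives $\sum_j\alpha_j\sqrt{y_{x,j}}\le\sqrt{\iota e_x}$, and (7) gives $y_{x,i}\le4^{i+1}\iota\le4H\iota$. Since $L_x\ge\iota$,
$$|(\hat P^n_x-P_x)g|\le24\sqrt{\frac{wL_x}n}+6\sqrt{\frac{e_xL_x}n}+\frac{31H^2L_x}n\le\lambda w+\lambda e_x+\frac{(144+9+4)L_x}{\lambda n}.$$
The last step uses the AM–GM inequality and $8H^2\le1/\lambda$. ∎

From now on, assume that (2) and the conclusions of Lemma 2 hold. Adding (2) to the bound of Lemma 3 gives
$$\|\hat r_x^n-r(x)\|+|(\hat P_x^n-P_x)W_{h+1}|\le\lambda\big(v_{x,n}(W_{h+1})+2H+e_x\big)+\frac{200L_x}{\lambda n}.\tag{9}$$

### A.2 A Concave Transformation of the Values

Define $\varphi(v):=v-2\lambda(H-v)^2$. On $[-H,H]$ this function is concave, and
$$1\le\varphi'\le1+8\lambda H\le2,\qquad v-8\lambda H^2\le\varphi(v)\le v.$$

**Lemma 4 (One step).** *Let $q$ be a distribution on states. Let $|g|\le H$, $|Q|\le H$, $|c|\le1$ and $E\ge0$. If $c+qg\le Q+\lambda\operatorname{Var}_q(g)+E$, then*
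$$c+q\varphi(g)\le\varphi(Q)+2E+8\lambda H.$$

*Proof.* Since $\varphi$ is quadratic, $q\varphi(g)=\varphi(qg)-2\lambda\operatorname{Var}_q(g)$. By concavity and the hypothesis,
$$\varphi(qg)\le\varphi(Q)+\varphi'(Q)\big(\lambda\operatorname{Var}_q(g)+E-c\big)\le\varphi(Q)+2\lambda\operatorname{Var}_q(g)+2E-c+8\lambda H.\qquad∎$$

Let $N^k$, $Q^k_h$ and $V^k_h$ be the quantities computed in episode $k$.

**Lemma 5 (Near-optimism).** *For every $k$, $V_1^k(s_1)\le v^*(\theta_k)+28\lambda H^2\iota^2$.*

*Proof.* Let $Q^*_h,V^*_h$ be the true values in direction $\theta_k$. Use (9) for the model $\star$, with $L_x=\iota$. Define
$$d_{H+1}:=8\lambda H^2,\qquad d_h:=d_{h+1}+12\lambda H+2\lambda\sum_{x\in\mathcal X_h}e_x.$$
We show by backward induction that $V_h^k\le\varphi(V_h^*)+d_h$. This is clear for $h=H+1$.

Take $x\in\mathcal X_h$ with $n=N^k_x\ge1$. By (9), Lemma 4 applies with
$$q=\hat P^n_x,\quad g=V^*_{h+1},\quad Q=Q_h^*(x),\quad c=\langle\theta_k,\hat r_x^n\rangle,\quad E=\lambda(2H+e_x)+\frac{200\iota}{\lambda n}.$$
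Together with the induction hypothesis and $\beta=400\iota/\lambda$, it yields
$$\langle\theta_k,\hat r_x^n\rangle+\hat P_x^nV^k_{h+1}-\frac\beta n\le\varphi(Q^*_h(x))+d_h.$$
Also $-H\le\varphi(Q_h^*(x))+d_h$, because $d_h\ge8\lambda H^2$. Hence $Q^k_h\le\varphi(Q^*_h)+d_h$ on all of $\mathcal X_h$, including unvisited rows.

Let $\mu^*$ attain $V_h^*(s)$. By Jensen's inequality and monotonicity of $\varphi$,
$$V_h^k(s)\le\max_b\sum_a\mu^*(a)\varphi(Q_h^*(h,s,a,b))+d_h\le\varphi(V_h^*(s))+d_h.$$
This completes the induction. Finally, $\varphi(v)\le v$ and $d_1\le20\lambda H^2+8\lambda H^2\iota^2$. ∎

### A.3 Summing over Episodes

Choose a chain containing $N^1,\dots,N^K$, and let $(L_x)$ be given by Lemma 2(b). Let $e_x^k$ be the numbers from Lemma 3 for the model $N^k$ and direction $\theta_k$. For every $x\in\mathcal X_h$,
$$\langle\theta_k,r(x)\rangle+P_xV^k_{h+1}\le Q_h^k(x)+\lambda\operatorname{Var}_{P_x}(V_{h+1}^k)+\lambda(2H+e^k_x)+\frac{600L_x}{\lambda\max\{N_x^k,1\}}.$$
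For $N_x^k\ge1$, this follows from (1), (9) and $L_x\ge\iota$. For $N_x^k=0$, the left side is at most $H$, while $Q^k_h(x)=-H$ and the last term exceeds $2H$. Lemma 4 now gives
$$\langle\theta_k,r(x)\rangle+P_x\varphi(V^k_{h+1})\le\varphi(Q_h^k(x))+12\lambda H+2\lambda e_x^k+\frac{1200L_x}{\lambda\max\{N_x^k,1\}}.\tag{10}$$

Let $s_h^k$, $x_h^k$ and $r_h^k$ be the realized state, row and payoff. Define
$$\xi_h^k:=\varphi(Q_h^k(x_h^k))-\varphi(V_h^k(s_h^k)),$$
$$\zeta_h^k:=\langle\theta_k,r_h^k-r(x_h^k)\rangle+\varphi(V^k_{h+1}(s_{h+1}^k))-P_{x_h^k}\varphi(V^k_{h+1}).$$
Given the past play and the opponent's current action, $\xi_h^k$ has nonpositive mean. Indeed, the learner uses a minimax distribution and $\varphi$ is concave and increasing. Given the learner's action as well, $\zeta_h^k$ has mean zero. Both are at most $6H$ in absolute value. These facts do not depend on the good events. By Azuma's inequality, except with probability $\delta/4$,
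$$\sum_{k,h}(\xi_h^k+\zeta_h^k)\le12\sqrt{H^3K\log(4/\delta)}\le4\sqrt{H^3K\iota}.$$

Sum (10) along episode $k$. The transformed values telescope to
$$\varphi(V_1^k(s_1))-\varphi(0)\le V_1^k(s_1)+2\lambda H^2.$$
The rows of an episode are distinct, so $\sum_he^k_{x_h^k}\le4H^2\iota^2$. With Lemma 5, we obtain
$$\langle\theta_k,R_k\rangle-v^*(\theta_k)\le50\lambda H^2\iota^2+\sum_h\Big(\xi_h^k+\zeta_h^k+\frac{1200L_{x^k_h}}{\lambda\max\{N^k_{x_h^k},1\}}\Big).$$

A row is visited at most once while $N_x=0$, and at most $n$ times while $N_x=n$. The sum of $1/\max\{N_x^k,1\}$ over its visits is therefore at most $\ell+1\le\iota$. Using $\sum_xL_x\le13X\iota^3$, we conclude that, with probability at least $1-\delta$,
$$\operatorname{Reg}(K)\le50\lambda H^2\iota^2K+\frac{15600X\iota^4}{\lambda}+4\sqrt{H^3K\iota}.$$
Substituting $\lambda$ and $X=HSAB$ proves Theorem 1. ∎

## B Proof of Theorem 2

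Let $\Phi(u):=\max_{\|\theta\|\le1}\big(\langle\theta,u\rangle-\frac G2\|\theta\|^2\big)$. It is a nondecreasing function of $\|u\|$, with $\Phi(0)=0$ and $\Phi(u)\ge\|u\|-G/2$. Its gradient is $u/\max\{G,\|u\|\}$, which is $(1/G)$-Lipschitz. In particular, $\theta_k=\nabla\Phi(u_{k-1})$.

We use three properties of the projection.

- Since $c_{k-1}\in\mathcal C$, we have $\|u_k\|\le k\|\bar R_k-c_{k-1}\|=\|u_{k-1}+R_k-c_{k-1}\|$.
- The vector $\theta_k$ is zero or an outer normal to $\mathcal C$ at $c_{k-1}$, so $\langle\theta_k,c_{k-1}\rangle=\psi_{\mathcal C}(\theta_k)$.
- Projection is nonexpansive, so $\|c_{k-1}-c_0\|\le2H$ and $\|R_k-c_{k-1}\|\le4H$.

Together they give
$$\Phi(u_k)\le\Phi(u_{k-1})+\langle\theta_k,R_k\rangle-\psi_{\mathcal C}(\theta_k)+\frac{8H^2}G.$$
Sum over $k$ and use $v^*(\theta_k)-\psi_{\mathcal C}(\theta_k)\le\Delta$. With $G=4H\sqrt K$,
$$K\operatorname{dist}(\bar R_K,\mathcal C)=\|u_K\|\le K\Delta+\operatorname{Reg}(K)+4H\sqrt K.$$
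Theorem 1 completes the proof. ∎

## C Proof of Theorem 3

For $\tau\in[-1,1]$, let $w_\tau:=\big(\frac{1+\tau}2,\frac{1-\tau}2\big)$. For $y\in\mathbb R^2$, write $y[\tau]:=\langle w_\tau,y\rangle$. Specifying $y$ is equivalent to specifying the affine function $\tau\mapsto y[\tau]$. Since $w_\tau\ge0$ and $\|w_\tau\|\le1$,
$$\operatorname{dist}(y,\mathcal C)\ge y[\tau]\qquad\text{for all }\tau\in[-1,1].\tag{11}$$

**Parameters.** Set
$$H_0=\lfloor H/2\rfloor,\quad H_1=H-H_0-1,\quad M=H_0(A-1)+1,$$
$$n=\Big\lfloor\frac K{B-1}\Big\rfloor,\quad\bar n=\frac n{S-2},\quad\gamma=\frac16\sqrt{\frac M{\bar n}}.$$
The hypotheses imply $H/4\le H_1\le H/2$, $\max\{3,HA/6\}\le M\le HA/2$, $(B-1)n\ge K/2$ and $\bar n\ge1$. Consequently,
$$\frac1{36}\sqrt{\frac{HSAB}K}\le\gamma\le\frac16\sqrt{\frac{HSAB}K}\le\frac14,\qquad\gamma H_1\le\frac1{4B^2}.\tag{12}$$
Give the opponent's actions the prices $\tau_1=-1$ and $\tau_b=(b-2)/B$ for $2\le b\le B$. Distinct prices differ by at least $1/B$.

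**Hard instance.** There are $S-2$ *context* states, one of which is also the initial state. The other two states, *good* and *bad*, are absorbing. We specify each payoff $r$ through the function $5r[\tau]$.

- **Step 1.** Each player's action selects a sign: action $1$ means $+1$, and any other action means $-1$. Call the learner's sign $t$ and the opponent's sign $\sigma$. The payoff is $5r[\tau]=\tau\sigma-t\sigma-\tau t$. The next state is a uniformly random context.
- **Steps $2,\dots,H_0+1$, in a context $s$.** Before step $H_0+1$, the learner's action $A$ leaves the state unchanged. Each of the other $M$ pairs $(h,a)$ is an *arm*, so every episode contains exactly one pull of an arm.
- **Pulling an arm.** If the opponent plays $b$, the payoff is $5r[\tau]=2\tau_b\tau-\tau_b^2$. The next state is bad with probability $\frac12-\gamma$ if the arm equals a hidden arm $i^*(s,b)$, and with probability $\frac12$ otherwise. If it is not bad, it is good.
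- **The last $H_1$ steps.** The payoff is $5r[\tau]=\gamma+\frac12$ in the bad state and $5r[\tau]=\gamma-\frac12$ in the good state.

All other payoffs are zero, and unreachable rows have arbitrary transitions. Each coordinate of a payoff has absolute value at most $3/5$, so all payoffs lie in the unit ball. Only the hidden arms are unknown to the learner.

Suppose the signs are $t,\sigma$, the context is $s$, and arm $i$ is pulled against action $b$. Adding the payoffs shows that the conditional mean of $5R[\tau]$, where $R$ is the return, equals
$$(\tau-t)(\sigma+\tau)-(\tau-\tau_b)^2+\gamma H_1\mathbf 1\{i\ne i^*(s,b)\}.\tag{13}$$

**Lemma 6 (The target is approachable).** *For every choice of hidden arms and every $\tau\in[-1,1]$, we have $v^*(w_\tau)\le0$. Hence $\Delta=0$.*

*Proof.* Let $b(\tau)$ be an action whose price is closest to $\tau$. Consider the policy that draws $t$ with mean $\tau$ and pulls $i^*(s,b(\tau))$. The first term of (13) has mean zero, because the signs are chosen simultaneously. If $b=b(\tau)$, the last term vanishes. Otherwise $|\tau-\tau_b|\ge1/(2B)$, and the last two terms have nonpositive sum by (12). Thus $v^*(w_\tau)\le0$.

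By positive homogeneity, $v^*(\theta)\le0=\psi_{\mathcal C}(\theta)$ for all $\theta\ge0$. For all other $\theta$, we have $\psi_{\mathcal C}(\theta)=\infty$. ∎

**The opponent.** Split the first $(B-1)n$ episodes into phases $b=2,\dots,B$ of length $n$. A price $\pi_k$ is constant within each phase and starts at $\tau_2=0$.

If the price in phase $b<B$ is $\tau_b$, it moves to $\tau_{b+1}$ with probability $(1+\tau_b)/(1+\tau_{b+1})$. Otherwise it moves to $\tau_1=-1$ and stays there. Any remaining episodes keep the last price. Thus $(\pi_k)$ is a martingale. Call phase $b$ *active* if its price is $\tau_b$. This has probability $1/(1+\tau_b)\ge1/2$.

In episode $k$, the opponent draws a fresh sign $\sigma$ with mean $-\pi_k$. At all later steps it plays the action whose price is $\pi_k$. None of these choices depends on the play or on the hidden arms.

We may reveal $\pi_k$ to the learner at the start of episode $k$. Call the episode a *mistake* if the indicator in (13) equals one, and let $D$ be the number of mistakes.

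**Lemma 7 (Mistakes accumulate).** *For every learner and every choice of hidden arms,*
$$K\,\mathbb E\operatorname{dist}(\bar R_K,\mathcal C)\ \ge\ \sum_{k=1}^K\mathbb ER_k[\pi_k]\ =\ \frac{\gamma H_1}5\,\mathbb ED.$$

*Proof.* At $\tau=\pi_k$, the first term of (13) has mean zero and the second vanishes. This gives the equality.

Let $Y_k:=\sum_{i\le k}R_i$ and $\pi_0:=\pi_1$. Then
$$Y_k[\pi_k]-Y_{k-1}[\pi_{k-1}]=R_k[\pi_k]+\big(Y_{k-1}[\pi_k]-Y_{k-1}[\pi_{k-1}]\big).$$
Given the first $k-1$ episodes and their prices, $Y_{k-1}[\cdot]$ is a fixed affine function and $\pi_k$ has mean $\pi_{k-1}$. The term in parentheses therefore has mean zero. Summing gives $\mathbb EY_K[\pi_K]=\sum_k\mathbb ER_k[\pi_k]$. Now apply (11). ∎

**Lemma 8 (Mistakes are frequent).** *If the hidden arms are independent and uniform, then $\mathbb ED\ge K/12$ for every learner.*

*Proof.* The contexts do not depend on the players' actions, so we may draw them in advance. Fix a context $s$ and a phase $b$. Condition on all prices, all contexts and all hidden arms except $i^*(s,b)$, and suppose phase $b$ is active. Let $n_s$ be the number of its episodes with context $s$, and let $T_i$ be the number of those in which arm $i$ is pulled.

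Let $\mathbb P_i$ be the law of the play through the end of phase $b$ when $i^*(s,b)=i$. Let $\mathbb P_0$ be its law when every arm leads to the bad state with probability $\frac12$ at $(s,b)$. Up to that time, pulls against action $b$ occur only in phase $b$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0T_i\le4\gamma^2\,\mathbb E_0T_i.$$
By Pinsker's inequality, $\mathbb E_iT_i\le\mathbb E_0T_i+n_s\gamma\sqrt{2\mathbb E_0T_i}$. Average over $i$, using $\sum_iT_i=n_s$, Jensen's inequality and $M\ge3$. The expected number of mistakes in these $n_s$ episodes is at least
$$n_s-\frac1M\sum_i\mathbb E_iT_i\ge\frac23n_s-\gamma\sqrt{\frac2M}\,n_s^{3/2}.$$

Now average over the contexts. The variable $n_s$ is binomial with mean $\bar n\ge1$, so
$$\mathbb En_s^{3/2}\le\sqrt{\mathbb En_s\cdot\mathbb En_s^2}\le\sqrt2\,\bar n^{3/2}.$$
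The lower bound becomes $\bar n\big(\frac23-2\gamma\sqrt{\bar n/M}\big)=\bar n/3$. Summing over $s$, each active phase contains at least $n/3$ mistakes in expectation. Hence $\mathbb ED\ge(B-1)n/6\ge K/12$. ∎

By Lemma 8, some fixed choice of hidden arms has $\mathbb ED\ge K/12$. For that game, Lemma 6 gives $\Delta=0$. Lemma 7 and (12) give
$$\mathbb E\operatorname{dist}(\bar R_K,\mathcal C)\ge\frac{\gamma H_1}{60}\ge\frac1{8640}\sqrt{\frac{H^3SAB}K}.$$

For the regret statement, announce $\theta_k=w_{\pi_k}$. Lemma 6 gives $\operatorname{Reg}(K)\ge\sum_kR_k[\pi_k]$, and Lemmas 7 and 8 give the same bound multiplied by $K$. ∎
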